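# Tight Bounds of CFLOBDDs against BDDs under Reordering, Padding, and Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) are a canonical representation of Boolean functions that extends Binary Decision Diagrams (BDDs) with calls and returns. Zhi and Reps proved that a function of $n=2^k$ variables with a quasi-reduced BDD $B$ has a CFLOBDD of size $O(|B|^3)$, and that this bound is tight when the two diagrams share a variable ordering. They asked whether a better bound holds when the CFLOBDD may choose its own ordering. We show that it does not:

> There are explicit functions whose CFLOBDDs, over the same variables, have size $\Omega(|B|^3)$ under **every** ordering.

We also improve the upper bound in two ways. If one extra level of dummy variables is allowed, size $O(|B|^3/\log^3|B|)$ always suffices. This is optimal in the worst case over all orderings and any fixed number of extra levels. For a fully reduced BDD $R$, we replace the bound $O(n^3|R|^3)$ by $O(|R|^3+|R|^2\log n)$, and show that both terms are needed when the ordering is kept.

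## 1 Introduction

A BDD [2, 9] reads its variables one after another. A CFLOBDD [7] splits them recursively into halves and handles each half by calling a reusable component. Reuse can make a CFLOBDD exponentially smaller than every BDD for the same function [7, §8], but the fixed splitting pattern can also make it larger.

Zhi and Reps [11] bounded the loss. If $B$ is a quasi-reduced BDD and $C$ is the CFLOBDD with the same function and ordering, then $|C|=O(|B|^3)$, and some functions attain this bound. Their tight instances are equality tests whose operands are read one after the other. Interleaving the operands makes the blow-up disappear. They therefore asked whether a freely chosen ordering always gives a better bound, perhaps a quadratic or linear one [11, §8].

Our main result settles this question (Theorem 5.2).

> **Reordering.** There are explicit Boolean-valued functions with quasi-reduced BDDs $B$ whose CFLOBDDs have $\Omega(|B|^3)$ edges and $\Omega(|B|^2)$ vertices under every ordering of their variables.

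Thus reordering improves the worst-case edge and vertex bounds of [11] by at most a constant factor. This statement concerns canonical CFLOBDDs without added variables. Both conditions matter, and we determine by how much (Theorems 4.2 and 6.2).

> **Padding.** Every function has a CFLOBDD of size $O(|B|^3/\log^3|B|)$ with one extra level of dummy variables. Without dummy variables, a non-canonical CFLOBDD achieves the same size under a cyclic shift of the ordering. For any fixed number of extra levels, a matching worst-case lower bound holds under all orderings, even for non-canonical diagrams.

Finally, implementations normally use fully reduced BDDs, which skip redundant tests. For such a diagram $R$ on $n$ variables, the bound given in [11] is $O(n^3|R|^3)$. We remove the factor $n^3$ at the price of an additive term (Theorems 4.1 and 6.1).

> **Reduction.** Under the ordering of $R$, the CFLOBDD has size $O(|R|^3+|R|^2\log n)$, and neither term can be improved for that ordering.

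In particular, $|C|=O(|R|^3)$ whenever $\log n\le |R|$. This includes every function that depends on all of its variables.

*Organization.* §2 fixes definitions and states the earlier results that we use. §3 explains the main ideas. §4 proves the two upper bounds. §5 proves the cubic lower bound for every ordering. §6 shows that the bounds of §4 are tight. §7 compares our results with earlier work, and §8 lists remaining questions. Appendix A proves an arithmetic lemma.

## 2 Background and Terminology

Throughout, $n=2^k$ and logarithms are binary. The upper bounds hold for functions $f:\{0,1\}^n\to V$ with any value set $V$. All lower bounds use $V=\{0,1\}$.

### 2.1 Binary Decision Diagrams

An ordering places the variables in positions $1,\dots,n$. If $\alpha$ assigns the first $d$ positions, the restriction $f|_\alpha$ is a *residual function* at depth $d$.

The *quasi-reduced BDD* $B$ has one node for each residual function at each depth. Writing $\mathcal D(d)$ for the number of nodes at depth $d$, we have
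$$|B|=\sum_{d=0}^n\mathcal D(d),\qquad n<|B|<2^{n+1}.$$
The unqualified term "BDD" refers to $B$.

The *reduced BDD* $R$ identifies residual functions that are equal as functions of all $n$ variables. For a node $u$ of $R$, let $\mathrm{pos}(u)$ be the first position on which $u$ depends, with $\mathrm{pos}(u)=\infty$ for constants. We write $|R|$ for the number of nodes.

### 2.2 CFLOBDDs

A *grouping* at level $l$ reads $2^l$ consecutive positions. It has one entry vertex and some exit vertices. A level-0 grouping either ignores its variable and has one exit, or branches on it and has two.

A grouping at level $l\ge1$ also has *middle vertices*. It first calls a level-$(l-1)$ grouping on the left half of its positions, and an *A-return edge* leads from each exit of that callee to a middle vertex. Each middle vertex then calls a level-$(l-1)$ grouping on the right half. The middle vertex has its own *B-return edges*, one from each exit of its callee to an exit of the caller. A grouping may be called from many places and at different positions.

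A *mock-CFLOBDD* consists of a level-$k$ grouping, all groupings reachable from it, and a terminal value for each of its exits. A *CFLOBDD* is a mock-CFLOBDD that satisfies the structural invariants of [11, Definition A.1]. One of these invariants requires the terminal values to be distinct. Each function has exactly one CFLOBDD for each ordering [7, Theorem 4.3].

A *level-$l$ interval* is a set of positions of the form $(j2^l,(j+1)2^l]$. We call these intervals *dyadic*. We use the invariants through the following description, which restates [11, Theorem 4.3 and Lemmas 4.5–4.7] together with canonicity.

**Proposition 2.1 ([7, 11]).** *Let $C$ be the CFLOBDD for $f$. For a level-$l$ interval $I$ and an assignment $\alpha$ to the positions before $I$, let $g(\alpha,I)$ be the level-$l$ grouping entered after reading $\alpha$. Every grouping of $C$ has this form. Moreover:*

1. *The exits of $g(\alpha,I)$ correspond to the distinct functions $f|_{\alpha\omega}$, where $\omega$ assigns $I$. Let $\Pi(\alpha,I)$ be the resulting partition of the strings $\omega\in\{0,1\}^{2^l}$.*
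2. *Two level-$l$ groupings are identical if and only if their partitions are equal.*
3. *For $l\ge1$, let $\beta$ and $\gamma$ range over assignments to the left and right halves of $I$. The middle vertices correspond to the distinct functions $f|_{\alpha\beta}$. The B-return edges correspond to the distinct pairs $(f|_{\alpha\beta},f|_{\alpha\beta\gamma})$.*

The assertion about B-return edges is item 1 applied to the callee of each middle vertex.

### 2.3 Size Conventions

As in [11], $|C|$ counts vertices and edges, omits terminal values, and charges call and return edges to the caller. Let $\mathrm{ret}(C)$ be the number of B-return edges.

A grouping with $p$ middle vertices, $q$ exits, and $\rho$ B-return edges has size $2+3p+q+\rho$. In a CFLOBDD we have $p,q\le\rho$, so
$$\mathrm{ret}(C)\le |C|\le 7\,\mathrm{ret}(C)+O(1).$$
The first inequality also holds for mock-CFLOBDDs. It therefore suffices to count B-return edges.

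A grouping is *trivial* if its partition has one class. A CFLOBDD has at most one trivial grouping per level, and above level 0 that grouping has one B-return edge.

## 3 Overview

### 3.1 Why a Small Shift Might Help

By Proposition 2.1, a dyadic interval $(a,c]$ with midpoint $b$ contributes at most $\mathcal D(a)\mathcal D(b)\mathcal D(c)$ B-return edges. This product is $\Omega(|B|^3)$ only if each of the three depths holds a constant fraction of the BDD.

Such an alignment is fragile. Among about $\log|B|$ consecutive shifts of the variables, one makes the relevant depths thinner by a logarithmic factor. Dummy variables realize this shift, which explains the saving of $\log^3|B|$.

### 3.2 Charging for the Shift

Without dummy variables, a shift must move real variables across the boundaries of the interval. We design a function for which moving variables costs at least as much as it saves, up to a constant factor.

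As in [11], the function tests three equalities between $r$-bit words, one across each boundary. We encode the $i$-th bit from the boundary as the majority of $2i^3+1$ variables. The BDD still has size $O(2^r)$, but displacing $t$ variables now damages only $O(t^{1/3})$ bits.

If some variables cross a boundary in one direction, others must cross in the opposite direction. A parity test lets one delayed variable switch the function into a second mode, which inspects the variables that were read early. The CFLOBDD must then retain enough information about those variables to compensate for the damaged bits. In the original ordering the parity is known at the boundary, so the BDD never carries both modes at once.

## 4 The Counting Results

### 4.1 Reduced BDDs

**Theorem 4.1.** *Let $R$ and $C$ be the reduced BDD and the CFLOBDD for the same function and ordering. Then*
$$\mathrm{ret}(C)\le |R|^3+k|R|^2+k.$$
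*Hence $|C|=O(|R|^3+|R|^2\log n)$.*

*Proof.* Trivial groupings contribute at most $k$ edges. Consider a nontrivial grouping $g(\alpha,I)$ at level $l\ge1$, and let $u$ be the node of $R$ for $f|_\alpha$. Nontriviality gives $\mathrm{pos}(u)\in I$. Thus $(u,l)$ determines both $I$ and the grouping.

Its B-return edges correspond to pairs $(v,v')$ of nodes reached after the left half and after all of $I$. There are three cases.

1. $\mathrm{pos}(u)$ is in the right half. Then $v=u$.
2. $\mathrm{pos}(u)$ is in the left half and $\mathrm{pos}(v)$ is beyond $I$. Then $v'=v$.
3. $\mathrm{pos}(u)$ is in the left half and $\mathrm{pos}(v)$ is in the right half.

For a fixed $(u,l)$, at most one of the first two cases occurs, and it gives at most $|R|$ edges. These cases contribute at most $k|R|^2$ edges in total.

In the third case, $I$ is the smallest dyadic interval containing $\mathrm{pos}(u)$ and $\mathrm{pos}(v)$. The triple $(u,v,v')$ therefore determines the edge, including its level. There are at most $|R|^3$ triples. ∎

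### 4.2 One Extra Level

**Theorem 4.2.** *Let $B$ be the BDD for $f$ under the ordering $x_1,\dots,x_n$, and let $s=|B|\ge16$. There is an integer $\tau$ with $1\le\tau\le\frac12\log s$ such that the following hold.*

*(a) Insert $\tau$ dummy variables before $x_1$ and $n-\tau$ after $x_n$. The resulting level-$(k+1)$ CFLOBDD has size $O(s^3/\log^3s)$.*

*(b) Move the last $\tau$ variables to the front, and add no variables. Under this ordering, $f$ has a mock-CFLOBDD of size $O(s^3/\log^3s)$. It satisfies every structural invariant except possibly the distinctness of terminal values.*

*Proof.* Let $M$ be the largest power of two that is at most $\frac12\log s$. Then $M$ divides $n$, $M>\frac14\log s$, and $2^M\le\sqrt s$.

The numbers $jM-\tau$, for $1\le j\le n/M$ and $1\le\tau\le M$, run through $0,\dots,n-1$ once each. We can therefore choose $\tau$ with $\sum_j\mathcal D(jM-\tau)\le s/M$.

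Let $W(d)$ be the number of residual functions at depth $d$ after padding. Then $W(d)=1$ for $d<\tau$, and $W(d)=\mathcal D(d-\tau)$ for $\tau\le d\le n+\tau$. Hence
$$S:=\sum_{j=0}^{n/M}W(jM)\le1+s/M=O(s/\log s).$$

(a) We divide the dyadic intervals into three classes.

- *Intervals in $(0,n]$ of length at least $2M$.* Their endpoints $a,c$ and midpoints $b$ are multiples of $M$, and different intervals give different triples. They contribute at most $\sum W(a)W(b)W(c)\le S^3$ B-return edges.
- *All other intervals except $(0,2n]$.* Each contains at most $M$ real variables, so each of its groupings has at most $2^M$ B-return edges. A nontrivial grouping starts at a depth below $n+\tau$, so there are at most $s+M$ of them per level. Since $k<\log s$, this class contributes $O(s^{3/2}\log s)$ edges.
- *The interval $(0,2n]$.* Its right half contains $\tau$ real variables. It contributes at most $W(n)2^\tau\le s^{3/2}$ edges.

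The sum is $O(s^3/\log^3s)$.

(b) Let $F(x)$ be the pair consisting of the last $\tau$ bits of $x$ and the node of $B$ reached by $x_1,\dots,x_{n-\tau}$. This pair determines $f(x)$. Take the CFLOBDD for $F$ under the shifted ordering, and replace each terminal value by the corresponding value of $f$.

Distinct nodes of $B$ at one depth represent distinct functions. Hence the residual functions of $F$ at depth $d\ge\tau$ correspond to pairs consisting of the $\tau$ moved bits and a node of $B$ at depth $d-\tau$.

An interval $(a,c]$ with $a\ge M$ therefore has the same partitions, and so the same groupings, as in (a). The intervals inside $(0,M]$ have at most $2^M$ groupings per level, each with at most $2^M$ B-return edges. They contribute $O(s\log s)$ edges. Every remaining interval has the form $(0,c]$ with $c\ge2M$, and these contribute at most
$$\sum_c2^\tau W(c/2)W(c)\le\sqrt s\,S^2=O(s^{5/2})$$
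edges. ∎

## 5 Tight Instances for Every Ordering

### 5.1 The Functions

Throughout this section, $r$ is a sufficiently large integer. Let $n$ be the power of two with $64r^4\le n<128r^4$, and put
$$m=\lceil\sqrt{3rn}\,\rceil=\Theta(r^{5/2}),\qquad w=2\lceil r^{9/10}\rceil .$$
We identify the variable $x_i$ with its index $i$. Divide the variables into four *blocks*
$$I_0=(0,\tfrac n2],\quad I_1=(\tfrac n2,\tfrac{5n}8],\quad I_2=(\tfrac{5n}8,\tfrac{3n}4],\quad I_3=(\tfrac{3n}4,n],$$
and let $c_j$ be the right endpoint of $I_j$. Viewed as sets of positions, the blocks are dyadic intervals. So is $I_1\cup I_2$, whose halves are $I_1$ and $I_2$.

For $j=0,1,2$, place consecutive *segments* $Y_{j,r},\dots,Y_{j,1}$ at the end of $I_j$, and $Z_{j,1},\dots,Z_{j,r}$ at the start of $I_{j+1}$. Their lengths are
$$|Y_{j,i}|=|Z_{j,i}|=2i^3+1.$$
The segments on one side of $c_j$ occupy at most $r^4\le n/64$ variables. The rest of each block $I_j$ is an interval $U_j$ of length at least $n/16$. The interval $U_0$ starts at 1 and has length at least $31n/64$.

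Given an assignment, let $y_{j,i}$ and $z_{j,i}$ be the majority values of $Y_{j,i}$ and $Z_{j,i}$. These bits form words $y_j,z_j\in\{0,1\}^r$.

For $F\subseteq\{1,\dots,n\}$, let $G(F)=1$ if $|F|=w$ and $\sum_{i\in F}i$ is congruent modulo $n$ to an element of $F$. Otherwise let $G(F)=0$. This is a fixed-weight variant of the weighted-sum function of Savický and Žák [6].

**Definition 5.1.** The value $f_r(x)$ is determined as follows.

1. If $U_0$ contains fewer than $n/4$ ones, let $j=x_1+x_2\in\{0,1,2\}$, and let $h$ be the number of ones in $I_j$. Return the parity of the variables $x_i$ with $i>c_j$ and $i\equiv h\pmod m$.
2. Otherwise, for $j=0,1,2$ in turn:
   - (a) if $I_j$ contains an odd number of ones, return $G(\{i>c_j:x_i=1\})$;
   - (b) if $y_j\ne z_j$, return 0.
3. Return 1.

**Theorem 5.2.** *Under the ordering $x_1,\dots,x_n$, the BDD $B$ for $f_r$ has size $O(2^r)$. Under every ordering of these $n$ variables, the CFLOBDD for $f_r$ has at least $2^{3r-123}$ edges and at least $2^{2r-82}$ vertices. In particular, it has $\Omega(|B|^3)$ edges and $\Omega(|B|^2)$ vertices.*

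The rest of this section proves the theorem.

### 5.2 The Size of the BDD

**Lemma 5.3.** $|B|=O(2^r)$.

*Proof.* We evaluate $f_r$ from left to right and sum the numbers of states over all depths. This sum bounds $|B|$.

While reading $U_0$, we store $x_1+x_2$ and the number of ones. If step 1 applies, we afterwards store $j$, a residue modulo $m$, and a parity bit. This accounts for $O(n^2)$ states.

Once step 2(a) applies, we store the set of later ones and reject if it exceeds $w$ elements. This accounts for $O(n(n+1)^w)=2^{o(r)}$ states.

In the rest of step 2, we store the parity of the current block. Outside the segments, nothing else is needed. Inside $Y_{j,i}$ or $Z_{j,i}$, we also store the number of ones in that segment and the bits of $y_j$ that have been computed but not yet compared. There are at most $r-i+1$ such bits. The segments therefore account for
$$O\Big(\sum_{i=1}^r(2i^3+1)(2i^3+2)\,2^{r-i}\Big)=O(2^r)$$
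states. A rejecting state at each depth adds $O(n)$ more. ∎

### 5.3 Measuring an Ordering

Fix any ordering, and let $C$ be the resulting CFLOBDD for $f=f_r$. Let the *part* $P_j$ be the set of variables placed in the positions $I_j$, so that $|P_j|=|I_j|$. We write $P_{\le j}$, $I_{>j}$, and so on for the corresponding unions.

A variable in $I_i\cap P_j$ is *settled* if $j=i$, *early* if $j<i$, and *late* if $j>i$. Early and late variables are *displaced*. Let $E_j=P_j\cap I_{>j}$ be the set of early variables in $P_j$. Choose $j^*\in\{0,1,2\}$ to maximize $|E_j|/3^j$, and put
$$E=E_{j^*},\qquad t=|E|,\qquad T=I_{j^*}\cap P_{>j^*}.$$

**Lemma 5.4.** *At most $64t$ variables are displaced, and $|T|\ge t/2$.*

*Proof.* We have $|E_j|\le3^{j-j^*}t$, so at most $13t$ variables are early. Give each variable in $I_i\cap P_j$ the offset $j-i$. The offsets sum to zero, and each is at least $-3$. Hence at most $39t$ variables are late.

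Next, $|I_{j^*}\setminus P_{j^*}|=|P_{j^*}\setminus I_{j^*}|\ge t$. The variables of $I_{j^*}$ that lie in earlier parts belong to sets $E_j$ with $j<j^*$. There are at most $t/3+t/9\le t/2$ of them. The remaining variables of $I_{j^*}\setminus P_{j^*}$ form $T$. ∎

Step 1 of Definition 5.1 handles the orderings with large $t$.

**Lemma 5.5.** *If $t\ge2m+4$, some grouping of $C$ has at least $2^{3r}$ exits.*

*Proof.* A residue class modulo $m$ has at most $n/m$ members in $(n/2,n]$. Thus $E$ meets at least $m^2/n\ge3r$ classes. Choose a set $E'\subseteq E$ of $3r$ variables with distinct residues. By Lemma 5.4, we can also choose $T'\subseteq T\setminus\{1,2\}$ of size $m$.

Fix $x_1,x_2$ so that $x_1+x_2=j^*$, and set all other variables outside $E'\cup T'$ to 0. This fixes an assignment $\alpha$ to $P_{<j^*}$. At most $m+2<n/4$ ones can occur in $U_0$, so step 1 applies.

By assigning $T'$ we can give $h$ any residue modulo $m$. We can therefore make the output equal to any chosen variable of $E'$. Since $E'\subseteq P_{j^*}$ and $T'\subseteq P_{>j^*}$, the $2^{3r}$ assignments to $E'$ give distinct residual functions at depth $c_{j^*}$. They reach distinct exits of $g(\alpha,I_{j^*})$. ∎

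### 5.4 Orderings with Few Displaced Variables

From now on, assume $t<2m+4$, and put $\ell=\lceil4t^{1/3}\rceil$. The number of displaced variables is at most $64t=o(n)$, and it is also at most $\ell^3$. Since $\ell=O(r^{5/6})$, we have $\ell<r$ and $4\ell\le w-34$.

Call a coordinate $i$, and the segments $Y_{j,i}$ and $Z_{j,i}$, *long* if $i>\ell$ and *short* otherwise. The settled variables form a strict majority of every long segment. If they all have the same value, that value is the majority, whatever the displaced variables are.

We use the words in
$$\mathcal V=\{v\in\{0,1\}^r: v_i=0\text{ for }i\le\ell,\text{ and }v_r=1\},\qquad|\mathcal V|=2^{r-\ell-1}.$$

To compensate for the short coordinates, we define a family $\mathcal A$ of subsets of $E$. If $t<1000$, then $\ell\le40$, and we put $\mathcal A=\{\emptyset\}$.

If $t\ge1000$, then $8\ell\le t/3$. Keep all elements of $E$ outside the segments, and keep one third, rounded up, of the elements of $E$ in each segment. This retains at least $t/3$ elements, with at most $i^3$ in a segment of length $2i^3+1$. Choose $8\ell$ retained elements, and let $\mathcal A$ consist of their subsets of size $4\ell$. Then $|\mathcal A|\ge2^{4\ell}$.

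In both cases, every $A\in\mathcal A$ occupies less than half of each segment, and
$$|\mathcal A||\mathcal V|^3\ge2^{3r-123},\qquad|\mathcal A||\mathcal V|^2\ge2^{2r-82}.\tag{1}$$

**Standard assignments.** Fix a settled variable $p_j\in U_j$ for $j=0,1,2$. Given $A\in\mathcal A$ and $v_0,v_1,v_2\in\mathcal V$, define a *standard assignment* by these rules.

- A displaced variable is 1 exactly when it belongs to $A$.
- The settled variables of $Y_{j,i}\cup Z_{j,i}$ take the $i$-th bit of $v_j$.
- The settled variables of $U_0,\dots,U_3$ are 1, except that each $p_j$ is set to make the number of ones in $I_j$ even.

In a standard assignment, the settled variables alone supply at least $n/4$ ones in $U_0$. We also have $y_j=z_j=v_j$. On long coordinates this follows from the settled majority, and on short coordinates it follows because $A$ is a minority of each segment. Hence $f=1$. All late variables are 0, because $A$ contains only early variables.

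Give the assignment the *labels* $\lambda_0,\lambda_1,\lambda_2$, where $\lambda_{j^*}=(A,v_{j^*})$ and $\lambda_j=v_j$ for $j\ne j^*$. Its restriction to $P_j$ depends only on $\lambda_0,\dots,\lambda_j$. Indeed, $v_j$ affects only settled variables of $I_j$ and $I_{j+1}$. The set $A$ lies in $P_{j^*}\cap I_{>j^*}$, so it affects only $P_{j^*}$ and the variables $p_j$ with $j>j^*$.

We will show that different label triples use different B-return edges. The following lemma, proved in Appendix A, lets $G$ distinguish the members of $\mathcal A$.

**Lemma 5.6.** *Let $A\ne A'$ be subsets of $\{1,\dots,n\}$ of the same even size $h\le w-34$. Let $U$ be obtained from an interval of at least $n/16$ indices by deleting at most $n/100$ of them, and suppose that $U$ is disjoint from $A\cup A'$. Then some $Q\subseteq U$ of size $w-h$ satisfies $G(A\cup Q)=1$ and $G(A'\cup Q)=0$.*

For distinct $A,A'\in\mathcal A$, apply the lemma to the settled variables of $U_{j^*+1}$ to obtain $Q$. In this situation $t\ge1000$, so we can also choose a variable $x^\circ\in T$. The *probe* for $(A,A')$ is the assignment to $P_{>j^*}$ whose ones are exactly $Q\cup\{x^\circ\}$.

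**Lemma 5.7.** *Take a standard assignment whose set is $A''\in\{A,A'\}$, and replace its values on $P_{>j^*}$ by the probe for $(A,A')$. The resulting value of $f$ is 1 if $A''=A$, and 0 if $A''=A'$.*

*Proof.* The variables in $I_{\le j^*}\cap P_{>j^*}$ are late, so they were all 0. The only change within $I_{\le j^*}$ is therefore that $x^\circ\in I_{j^*}$ becomes 1.

No majority within $I_{\le j^*}$ changes. A long segment is controlled by its settled variables. A short segment in $I_{\le j^*}$ was entirely 0 and has length at least 3.

Thus step 1 does not apply, the tests for $j<j^*$ pass, and $I_{j^*}$ now has an odd number of ones. The variables in $I_{>j^*}\cap P_{\le j^*}$ are displaced, so the ones after $c_{j^*}$ are exactly $A''\cup Q$. Step 2(a) returns $G(A''\cup Q)$. ∎

**Lemma 5.8.** *Let $j\in\{1,2\}$, and let $a,a'$ be standard assignments whose labels differ exactly in $\lambda_j$. Their restrictions to $P_{\le j}$ give different residual functions.*

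*Proof.* If $v_j=v'_j$, then $j=j^*$ and $A\ne A'$, so Lemma 5.7 applies.

Otherwise, let $b$ agree with $a'$ on $P_{\le j}$ and with $a$ on $P_{>j}$. Late variables are 0 in both assignments, so $b$ agrees with $a'$ on $I_{\le j}$. The evaluation of $b$ therefore reaches step 2(b) for $j$ with $y_j=v'_j$.

The settled variables of $I_{j+1}$ come from $a$, so $z_j$ agrees with $v_j$ on the long coordinates. The words $v_j$ and $v'_j$ differ on such a coordinate. Hence $f(b)=0$, whereas $f(a)=1$. ∎

For $\lambda_0$ we need a stronger conclusion, because different residual functions can share a grouping.

**Lemma 5.9.** *Let $\alpha,\alpha'$ be the restrictions to $P_0$ of standard assignments $a,a'$ with $\lambda_0\ne\lambda'_0$. Then $g(\alpha,I_1\cup I_2)\ne g(\alpha',I_1\cup I_2)$.*

*Proof.* Call an assignment $\omega$ to $P_1\cup P_2$ *dead for $\alpha$* if $f|_{\alpha\omega}$ is identically 0.

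Every total assignment extending $\alpha$ has at least $n/4$ ones in $U_0$, and its word $y_0$ agrees with $v_0$ on the long coordinates. It can therefore have value 1 only if at least one of the following holds:

- (i) $z_0$ agrees with $v_0$ on the long coordinates;
- (ii) the set $F$ of ones after $c_0$ satisfies $G(F)=1$, and in particular $|F|=w$.

The same statement holds for $\alpha'$ with $v'_0$ in place of $v_0$.

Let $\omega_0$ have ones exactly on the settled variables of $U_1$. It forces $z_{0,r}=0$ and $|F|>w$, so it is dead for both $\alpha$ and $\alpha'$. In each of the two partitions, the class of $\omega_0$ is thus the set of dead assignments. By Proposition 2.1, it suffices to find an $\omega$ that is dead for $\alpha'$ but not for $\alpha$.

*Case 1: $v_0\ne v'_0$.* Let $\omega$ be the restriction of $a$ to $P_1\cup P_2$. It is not dead for $\alpha$, since $f(a)=1$. It forces $z_0$ to agree with $v_0$ on the long coordinates, so (i) fails for $\alpha'$. It also has more than $w$ ones in $U_1$, so (ii) fails.

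*Case 2: $v_0=v'_0$.* Then $j^*=0$ and $A\ne A'$. Let $\omega$ be the restriction to $P_1\cup P_2$ of the probe for $(A,A')$. By Lemma 5.7, it is not dead for $\alpha$. Every extension of $\alpha'\omega$ has $z_{0,r}=0$, so (i) fails. Such an extension also has $F\supseteq A'\cup Q$. Since $|A'\cup Q|=w$ and $G(A'\cup Q)=0$, condition (ii) fails too. ∎

*Proof of Theorem 5.2.* Lemma 5.3 bounds the BDD. If $t\ge2m+4$, Lemma 5.5 gives $2^{3r}$ exits, and hence at least that many vertices and B-return edges.

Otherwise, let $N_j$ be the number of possible labels $\lambda_j$. Lemma 5.9 gives $N_0$ distinct groupings for the interval $I_1\cup I_2$. By Lemma 5.8 and Proposition 2.1, each has $N_1$ distinct middle vertices, each of which has B-return edges to $N_2$ distinct exits. Therefore $C$ has at least
$$N_0N_1N_2=|\mathcal A||\mathcal V|^3$$
edges, and at least $N_0\max(N_1,N_2)=|\mathcal A||\mathcal V|^2$ vertices. Now apply (1). ∎

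## 6 Tight Instances for the Bounds of §4

### 6.1 Reduced BDDs

**Theorem 6.1.** *For every $r\ge1$ and every power of two $n\ge16r$, some Boolean-valued function of $n$ variables has $|R|=O(2^r)$ and, under the same ordering, $|C|=\Omega(8^r+4^r\log n)$.*

*Proof.* Let $c_0=n/2$, $c_1=5n/8$, and $c_2=3n/4$. Let $Y_j$ be the word in positions $(c_j-r,c_j]$ and $Z_j$ the word in positions $(c_j,c_j+r]$. Let $Y'$ be the $r$ bits following $Z_0$, and let $Z'$ be the last $r$ bits. Consider
$$\varphi=\bigwedge_{j=0}^2[Y_j=Z_j],\qquad\psi=[Y_0=Z_0]\wedge[Y'=Z'].$$
The function $\varphi$ is the instance of [11, §6], with the word length made independent of $n$. Each function performs its equality tests one after another, so its reduced BDD has size $O(2^r)$.

For $\varphi$, take $I=(c_0,c_2]$. For $\psi$, take any $I=(c_0,c_0+2^l]$ with $2r\le2^l\le n/4$. If $\alpha$ sets $Y_0=v$, then $v$ is the only value of $Z_0$ whose assignments meet more than one class of $\Pi(\alpha,I)$. Each of these intervals therefore has $2^r$ distinct groupings.

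For $\varphi$, each such grouping has a B-return edge for every pair of values of $Y_1$ and $Y_2$. This gives $8^r$ edges. For $\psi$, each has an exit for every value of $Y'$, and there are $\Omega(\log(n/r))$ choices of $l$. This gives $\Omega(4^r\log(n/r))$ edges. Since $4^r\log r\le8^r$, one of the two functions has the claimed size. ∎

### 6.2 A Fixed Number of Extra Levels

A diagram with $e$ *extra levels* represents a function of $n$ variables as a function of $2^en$ variables, where the added variables do not affect the value.

**Theorem 6.2.** *Fix an integer $e\ge0$. For every sufficiently large $r$, some Boolean-valued function has a BDD $B$ of size $O(r2^r)$, while every mock-CFLOBDD for it with $e$ extra levels, under any ordering, has size*
$$\Omega(8^r)=\Omega(|B|^3/\log^3|B|).$$
*The implied constants depend only on $e$.*

*Proof.* Choose a power of two $K$ so large that $q=e+2+2\log K$ satisfies $K>2+2q(2q+1)$. Put $\delta=2^{-q-1}$ and $c=4/\delta$. These are constants. Let $b$ be the least power of two with $\delta b\ge2r$, and put $n=2Kb=O(r)$.

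*The function.* There is an $r\times b$ matrix $H$ over $\mathbb F_2$ in which every $\delta b$ columns have rank greater than $r-c$. To see this, choose $H$ uniformly at random. If a fixed set of $\delta b$ columns fails, then $c$ independent vectors are orthogonal to all of them. This has probability at most $2^{rc-c\delta b}\le2^{-2b}$, and there are at most $2^b$ column sets.

Split the second half of the variables into consecutive blocks $V_1,\dots,V_K$ of size $b$. Let $\eta_i\in\mathbb F_2^r$ be $H$ applied to the contents of $V_i$. The first $6\log K$ variables encode indices $i_1,\dots,i_6\in\{1,\dots,K\}$. The function is 1 exactly when
$$i_1<\dots<i_6,\qquad\eta_{i_1}=\eta_{i_2},\quad\eta_{i_3}=\eta_{i_4},\quad\eta_{i_5}=\eta_{i_6}.$$
A left-to-right evaluation stores only the indices and one vector of $\mathbb F_2^r$, unless it has already rejected. Hence $|B|=O(r2^r)$.

*Choosing an interval.* Fix an ordering of the $2^en$ variables and a mock-CFLOBDD for it. Divide the positions into $2^q$ equal dyadic intervals, called *cells*. Each has $b/(2K)$ positions.

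For $i=1,\dots,K$, mark a new cell containing a set $X_i$ of at least $\delta b$ variables of $V_i$. This is possible because the previously marked cells contain at most $b/2$ variables, and the remaining variables of $V_i$ occupy at most $2^q$ cells.

We claim that some dyadic interval $I$ contains neither marked cell 1 nor marked cell $K$, and has at least three marked cells in each half. In the tree of dyadic intervals, remove the paths from the root to cells 1 and $K$. The other cells lie in at most $2q$ subtrees. Suppose the claim fails. Within any of these subtrees, descend repeatedly into the half with more marked cells. Each step loses at most two marked cells, so the subtree has at most $2q+1$ of them. Then $K\le2+2q(2q+1)$, a contradiction.

Divide the positions into three *regions*: the left half of $I$, its right half, and the outside. Let $i_1=1$ and $i_6=K$. Let $i_2$ and $i_5$ be the least and greatest indices of marked cells in $I$. Each half still contains another marked cell. Choose one from each half, and call their indices $i_3<i_4$. Then $i_1<\dots<i_6$, and for $p=1,2,3$ the sets $X_{i_{2p-1}}$ and $X_{i_{2p}}$ lie in different regions.

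*Counting edges.* Let $L_p$ be the intersection of the column spans of $H$ belonging to $X_{i_{2p-1}}$ and $X_{i_{2p}}$. Its dimension is at least $r-2c$. For each $(u_1,u_2,u_3)\in L_1\times L_2\times L_3$, choose an assignment that encodes $i_1,\dots,i_6$, is 0 outside the index variables and the six chosen sets, and has
$$\eta_{i_{2p-1}}=\eta_{i_{2p}}=u_p\qquad(p=1,2,3).$$
All these assignments are accepted.

Suppose that two of them use the same B-return edge of the grouping that reads $I$. They then enter the same grouping, reach the same middle vertex, and leave its callee by the same exit. Consequently, if each region is filled from either of the two assignments, the path still uses this edge. Outside $I$ it follows the assignment that supplied the outside region. Every such mixture is therefore accepted.

However, the two assignments differ in some $u_p$. Take the region containing $X_{i_{2p}}$ from one assignment and the other regions from the other. This mixture violates the $p$-th equality, a contradiction.

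Hence there are at least $2^{3(r-2c)}=\Omega(8^r)$ B-return edges. Finally, $|B|=O(r2^r)$ implies $|B|^3/\log^3|B|=O(8^r)$. ∎

## 7 Related Work

*CFLOBDDs.* Sistla, Chaudhuri, and Reps [7] introduced CFLOBDDs and proved canonicity. The closest work to ours is that of Zhi and Reps [11]. The correspondence in Proposition 2.1, the count by products of three BDD widths, and the use of three equality tests at depths $n/2$, $5n/8$, and $3n/4$ are theirs. Their lower bound concerns one prescribed ordering. A later paper [8] separates CFLOBDDs from decision diagrams based on tree automata, also under a common ordering. Bollig and Wegener [1] determined the largest size ratio between quasi-reduced and reduced BDDs. Theorem 4.1 avoids that ratio by counting in the reduced BDD directly.

*Other tree-structured representations.* Zhang, Wang, Arenas, and Van den Broeck [10] restructure a circuit with a linear variable tree and $h$ hidden states to any variable tree with the same leaf order, at size $O(nh^3)$. Their cube also comes from three boundary states. Theorem 4 of [12] shows that for each fixed variable tree, some function with a linear-size BDD needs exponentially large structured circuits on that tree. There the function is chosen after the tree. In Theorems 5.2 and 6.2, one function must be hard for all placements of its variables.

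*Techniques.* The function $G$ adapts the weighted-sum function of [6], and step 1 of Definition 5.1 is a variant of the multiplexer [9]. Averaging over offsets, as in Theorem 4.2, is in the spirit of the shifting technique of Hochbaum and Maass [4]. The matrix in Theorem 6.2 generates a code that is list-decodable from erasures, and its existence is a standard random-coding fact [3]. The last step of that proof is a fooling-set argument [5].

## 8 Conclusion

The table lists the worst-case sizes. The first row is due to Zhi and Reps, who also supply the upper bound in the second.

| Given diagram | Target | Worst-case size |
|---|---|---|
| Quasi-reduced, size $s$ | CFLOBDD, same ordering | $\Theta(s^3)$ |
| Quasi-reduced, size $s$ | CFLOBDD, best ordering | $\Theta(s^3)$ |
| Quasi-reduced, size $s$ | CFLOBDD, one extra level, best ordering | $\Theta(s^3/\log^3s)$ |
| Quasi-reduced, size $s$ | Mock-CFLOBDD, best ordering | $\Theta(s^3/\log^3s)$ |
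| Reduced, size $s$, with $n\ge16\log s$ | CFLOBDD, same ordering | $\Theta(s^3+s^2\log n)$ |

The second row answers the reordering question of [11]. The fourth shows that the answer depends on canonicity. By Theorem 4.2(b), allowing repeated terminal values already saves the full factor $\log^3s$.

*Future Work.* Zhi and Reps also bound the number of groupings by $O(|B|\log|B|)$. We have not determined whether that bound is tight under the best ordering. Theorem 6.2 treats a fixed number of extra levels, and it does not give the trade-off when that number grows with $|B|$.

## References

[1] B. Bollig and I. Wegener. Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD problems. ECCC TR99-048, 1999.

[2] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* C-35(8), 1986.

[3] V. Guruswami. List decoding from erasures: bounds and code constructions. *IEEE Transactions on Information Theory* 49(11), 2003.

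[4] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1), 1985.

[5] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[6] P. Savický and S. Žák. A read-once lower bound and a $(1,+k)$-hierarchy for branching programs. *Theoretical Computer Science* 238, 2000.

[7] M. Sistla, S. Chaudhuri, and T. Reps. CFLOBDDs: Context-free-language ordered binary decision diagrams. *ACM TOPLAS* 46(2), 2024.

[8] M. Sistla, S. Chaudhuri, and T. Reps. Do CFLOBDDs actually make use of linear structure? arXiv:2605.15552, 2026.

[9] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM, 2000.

[10] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. *AISTATS*, 2025. arXiv:2411.12256.

[11] X. Zhi and T. Reps. Polynomial bounds of CFLOBDDs against BDDs. arXiv:2406.01525, 2024.

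[12] *A Tractable Circuit Zoo*. arXiv:2612.41599.

## Appendix A: The Proof of Lemma 5.6

Identify $\{1,\dots,n\}$ with the residues modulo $n$, and write $\sigma(F)$ for the sum of a set $F$. Put $d=\sigma(A')-\sigma(A)$.

We first find $i\in A$ with $i+d\notin A'$. If there were none, then $A+d=A'$, because the sets have equal size. Taking sums gives $(h-1)d\equiv0\pmod n$. Since $h-1$ is odd and $n$ is a power of two, $d\equiv0$. Then $A=A'$, a contradiction.

It now suffices to find $Q\subseteq U\setminus\{i+d\}$ of size $w-h$ with $\sigma(Q)\equiv i-\sigma(A)$. For such a set, both $A\cup Q$ and $A'\cup Q$ have size $w$, and
$$\sigma(A\cup Q)\equiv i\in A\cup Q,\qquad\sigma(A'\cup Q)\equiv i+d\notin A'\cup Q.$$

Let $L=n/16$, and let $(u,u+L]$ lie within the interval from which $U$ was obtained. Each of the $L$ integers in $J=(2u+L/2,\,2u+3L/2]$ is the sum of each of at least $L/4=n/64$ disjoint pairs of distinct elements of $(u,u+L]$.

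Put $q=(w-h)/2\ge17$. Sums of $q$ members of $J$, with repetition allowed, cover $q(L-1)+1\ge n$ consecutive integers. We can therefore choose $q$ targets in $J$ whose sum is congruent to $i-\sigma(A)$.

Represent these targets by pairs, one at a time. Avoid the deleted indices, the index $i+d$, and all indices already chosen. At most $n/100+1+w<n/64$ indices are excluded, and each rules out at most one pair for the current target. A pair is therefore always available. The union of the chosen pairs is the required set $Q$. ∎
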